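# THE PRICE OF MONOTONICITY IN BAYESIAN SUBSET SELECTION WITH INDEPENDENT PRIORS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary.

Let $Z_1,\dots,Z_k$, $k\ge3$, be independent statistics from $k$ populations, where $Z_i$ has density $f_{\theta_i}$. The densities $f_\theta$, $\theta\in\Omega\subseteq\mathbb R$, are positive on $\mathbb R$ and have monotone non-decreasing likelihood ratios. A selection rule $S$ assigns to every $z\in\mathbb R^k$, measurably, a non-empty subset of $K=\{1,\dots,k\}$. We consider the additive loss functions

$$L(\theta,s)=\sum_{i\in s}\ell(\theta_{[k]}-\theta_i),\qquad \theta_{[k]}=\max_j\theta_j. \tag{1.1}$$

Throughout, $\ell:[0,\infty)\to\mathbb R$ is non-decreasing and non-constant, and $\ell(0)\le0$. It is *linear* if $\ell(u)=c(u-\varepsilon)$ with $c>0$, $\varepsilon\ge0$. A rule is *monotone* if $i\in S(z)$ implies $i\in S(z')$ whenever $z_i'\ge z_i$ and $z_j'\le z_j$ for all $j\ne i$. We ask what this requirement costs a Bayesian whose priors are independent but not necessarily identical.

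Additive losses go back to Deely and Gupta (1968). Bratcher and Bhalla (1974) used a loss equivalent to $\ell(u)=c-1\{u=0\}$, and Gupta and Hsu (1977) studied the monotonicity of its Bayes rules. Miescke (1978) treated general additive losses. His Corollary 1 gives monotone Bayes rules for (1.1) under i.i.d. priors, and his Theorem 3(ii) asserts that independence alone is enough. The later theory of Berger and Proschan (1984) concerns other monotonicity properties, for permutation-invariant rules.

Some related phenomena are known in the theory of choice. Blyth (1972) showed that a third random variable can reverse the ranking of two others by their chances of being largest. Usiskin (1964) and Trybuła (1965) found the limit $3/4$ for the winning probabilities in cycles of independent variables. Non-linear regret can produce intransitive choices (Loomes and Sugden (1982)), and Bikhchandani and Segal (2014) studied when it does not for independent lotteries. Our examples build on such reversals and cycles. We know of no earlier bounds on the resulting risk of monotone rules.

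In Section 2 we show that Theorem 3(ii) of Miescke (1978) is false as stated, and we find its exact range of validity within (1.1). A monotone Bayes rule exists for all independent priors if and only if $\ell$ is linear or $\ell(0)+(k-1)\ell(\infty)\le0$.

In Section 3 we compare the best monotone rule with the Bayes rule through the worst-case ratio of expected opportunity losses. This ratio is finite exactly when the loss satisfies a doubling condition. If $\ell(0)=0$ and $D$ is the least constant with $\ell(2u)\le D\ell(u)$, the ratio lies between $(\sqrt D-1)/2$ and $6D^2$ for every $k$. For posterior risks, the order $D^2$ is attained by a suitable loss once $k$ is large enough, and the ratio for the 0–1 loss tends to $3$ as $k\to\infty$.

In Section 4 we give a model with normal priors in which every monotone rule is exponentially worse than the Bayes rule as an indifference zone widens. The Appendix contains the inequalities behind the upper bounds.

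## 2. Monotone Bayes Rules and Linear Loss Functions.

By a *model* we mean a family $\{f_\theta\}$ as above, together with independent priors for $\Theta_1,\dots,\Theta_k$, such that

$$R_i(z)=E\big(\ell(\Theta_{[k]}-\Theta_i)\mid z\big)$$

exists and is finite for all $i$ and $z$. A Bayes rule minimizes $\sum_{i\in s}R_i(z)$ over non-empty $s$ for almost all $z$.

As in Remark 1 of Miescke (1978), the same Bayes rules arise from the opportunity loss

$$L(\theta,s)-\min_{s'}L(\theta,s')=\sum_{i\in s}\ell^+(\theta_{[k]}-\theta_i)+\sum_{i\notin s}\ell^-(\theta_{[k]}-\theta_i), \tag{2.1}$$

where $\ell^\pm$ are the positive and negative parts of $\ell$. Let $\rho(s\mid z)$ be the posterior expectation of (2.1), and put

$$\rho^*(z)=\min_s\rho(s\mid z),\qquad r(S)=E\rho(S(Z)\mid Z),\qquad r^*=E\rho^*(Z).$$

Given $z$, the $\Theta_i$ are independent. The law of $\Theta_i$ depends only on $z_i$ and is stochastically non-decreasing in it. Hence $R_i$ is non-increasing in $z_i$ and non-decreasing in the other coordinates, so that

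$$\tilde S(z)=\{i:R_i(z)\le0\}$$

satisfies the monotonicity condition. But $\tilde S(z)$ may be empty. A Bayes rule must then select a minimizer of $R_i(z)$, and this choice need not be monotone.

**Example 1.** Let $k=3$, $Z_i\mid\theta\sim N(\theta_i,1)$ and $\ell(u)=0.45-1\{u=0\}$. Then $R_i=0.45-p_i$, where $p_i$ is the posterior probability that $\Theta_i$ is largest. Take $\Theta_1\sim N(0,1)$ and $\Theta_2,\Theta_3\sim N(0,v)$ with $v>0$ small. Put $z_2=0$ and choose $z_1$ with $P(\Theta_1>0\mid z_1)=0.4$.

At $z_3=0$ the vector $(p_1,p_2,p_3)$ is close to $(0.4,0.3,0.3)$, and the only optimal set is $\{1\}$. For very negative $z_3$ it is close to $(0.4,0.6,0)$, and the only optimal set is $\{2\}$. Both conclusions hold on open sets, so no Bayes rule is monotone. All hypotheses of Miescke's Theorem 3(ii) are satisfied.

To construct further examples, let $Y_1,\dots,Y_k$ be independent and finitely valued, and write

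$$Q_i(A)=E\,\ell\big(\max_{j\in A}Y_j-Y_i\big),\qquad i\in A\subseteq K. \tag{2.2}$$

**Lemma 1.** *For all $q,\eta>0$ there are a model with $N(\theta_i,q)$ observations and finitely supported priors, and a number $t>0$, with the following property. If $z^A$ has coordinates $0$ on $A$ and $-t$ off $A$, then $|R_i(z^A)-Q_i(A)|<\eta$ for all $i\in A\subseteq K$. The functions $R_i$ are continuous.*

**Proof:** Choose $w$ below all values of all $Y_i$. Let $F_i$ be the mixture giving weight $\delta$ to $w$ and weight $1-\delta$ to the law of $Y_i$. Take the prior proportional to $e^{\theta^2/(2q)}F_i(d\theta)$. The posterior is then proportional to $e^{\theta z_i/q}F_i(d\theta)$. It is continuous in $z_i$, equals $F_i$ at $0$, and concentrates at $w$ as $z_i\to-\infty$. Choose $\delta$ small and then $t$ large. ∎

**Theorem 1.** *For every $k\ge3$ and $q>0$ the following are equivalent.*

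(a) *Every model has a monotone Bayes rule.*

(b) *In every model with $N(\theta_i,q)$ observations and finitely supported priors, the infimum of $r(S)$ over monotone rules equals $r^*$.*

(c) *Either $\ell$ is linear, or $\ell(0)+(k-1)\ell(\infty)\le0$.*

**Proof:** Clearly (a) implies (b). Assume (c). If the inequality holds, then $\sum_iR_i(z)\le0$ for all $z$. Thus $\tilde S$ is never empty and is a monotone Bayes rule. If $\ell$ is linear, let $J(z)$ be the first index maximizing $E(\Theta_i\mid z_i)$. It minimizes $R_i(z)$, so $\tilde S\cup\{J\}$ is a monotone Bayes rule. This proves (a).

Now suppose that (c) fails. We shall find $Y_1,\dots,Y_k$ such that, with $A=\{1,2\}$,

$$Q_1(K)<\min_{j\ne1}Q_j(K),\qquad Q_1(A)>\max\{0,Q_2(A)\}. \tag{2.3}$$

This contradicts (b). Indeed, Lemma 1 then provides a model, a small ball $B$ about $0$ and a number $\eta>0$ with two properties. On $B$, every set omitting $1$ has excess posterior risk at least $\eta$. On $B+z^A$, every set containing $1$ has excess at least $\eta$. For each $y\in B$, a monotone rule incurs this excess at $y$ or at $y+z^A$. The marginal density is bounded away from zero on both balls, so $r(S)-r^*$ is bounded away from zero over monotone $S$.

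*Bounded $\ell$.* The function $h(p)=p\ell(0)+(1-p)\ell(\infty)$ is strictly decreasing, and $h(1/k)>0$. Choose $p\in(1/k,1/2)$ with $h(p)>0$. Let $Y_2=0$, and let $Y_1=\pm(k+1)M$, positive with probability $p$. For $j\ge3$ let $Y_j=\pm jM$, positive with probability $1/(j-1)$.

Then $Y_1$ is largest with probability $p$. Each other variable is largest with probability $p'=(1-p)/(k-1)<p$. As $M\to\infty$,

$$Q_1(K),\,Q_1(A)\to h(p),\qquad Q_j(K)\to h(p')\ \ (j\ne1),\qquad Q_2(A)\to h(1-p).$$

Hence (2.3) holds for large $M$.

*Unbounded $\ell$.* Put $\lambda=\ell-\ell(0)$. A monotone additive function is linear, so there are $a,b>0$ with

$$\kappa=\lambda(a+b)-\lambda(a)-\lambda(b)\ne0.$$

Choose $M>0$ with $\ell(0)+\frac3{16}\lambda(M)>0$. Let $Y_2$ have the uniform law $G$ on $\Gamma=\{-a-b,-b,0,M\}$. For $x\in\Gamma$ put

$$g(x)=E\big[\ell(\max(x,Y_2)-x)-\ell(\max(x,Y_2)-Y_2)\big].$$

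Define $h$ by letting $g(x)+h(x)$ be the same expression with $\max(x,Y_2,0)$ in place of $\max(x,Y_2)$. By symmetry, $\int g\,dG=\int h\,dG=0$. Moreover,

$$h(0)=h(M)=0,\qquad h(-a-b)=\kappa/4,\qquad g(0)-g(M)\ge\lambda(M)/4>0.$$

Thus $1,g,h$ are linearly independent on $\Gamma$, and some signed measure $\nu$ on $\Gamma$ gives them the integrals $0,1,-4$.

Let $Y_1$ have law $G+\delta\nu$ with $\delta>0$ small. For $N>a+b$, let $Y_3$ be uniform on $\{0,-N\}$ and let $Y_j=-N$ for $j\ge4$. Then

$$Q_1(A)-Q_2(A)=\delta,\qquad Q_1(K)-Q_2(K)=\delta\int(g+h/2)\,d\nu=-\delta.$$

At $\delta=0$ we have $Q_1(A)\ge\ell(0)+\frac3{16}\lambda(M)>0$, so $Q_1(A)>0$ for small $\delta$. Finally, $Q_1(K)$ does not depend on $N$, whereas $Q_j(K)\to\infty$ as $N\to\infty$ for $j\ge3$. This gives (2.3). ∎

**Remark 1.** For the loss of Bratcher and Bhalla, (c) reads $c\le1/k$. Among unbounded losses, (c) singles out the linear ones. Miescke's results for i.i.d. priors and for exchangeable normal priors are unaffected, because there the largest observation always minimizes $R_i$.

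## 3. The Price of Monotonicity.

When no Bayes rule is monotone, some monotone rule might still come close.

**Definition 1.** The *overall price* $\pi_k(\ell)$ is the infimum of all $C\ge1$ such that every model has a monotone rule with $r(S)\le Cr^*$. The *posterior price* $\Pi_k(\ell)$ is defined in the same way, with the requirement $\rho(S(z)\mid z)\le C\rho^*(z)$ for almost all $z$.

We have $1\le\pi_k\le\Pi_k\le\infty$. By Theorem 1, each price equals $1$ exactly when (c) holds. Put $\gamma=-\ell(0)$ and

$$\psi(u)=\gamma+\ell^+(u)\quad(u>0),\qquad \psi(u)=0\quad(u\le0). \tag{3.1}$$

The *doubling constant* $D$ of the loss is the least number with $\psi(2u)\le D\psi(u)$ for all $u$. We set $D=\infty$ if there is none. If $\ell(0)=0$, then $\psi=\ell$ on $[0,\infty)$.

The next lemma turns a reversal into a lower bound for the overall risk. Let $Q_i^+$ denote (2.2) with $\ell^+$ in place of $\ell$.

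**Lemma 2.** *Let $A=K\setminus\{3\}$, and suppose that $a=Q_2^+(A)$ and $b=\min_{i\ne2}Q_i^+(K)$ are positive. Then*

$$\frac1{\pi_k}\le\frac{Q_1^+(A)+k\gamma}{a}+\frac{Q_2^+(K)+k\gamma}{b}. \tag{3.2}$$

**Proof:** Put $p=b/(a+b)$ and $\Theta_i=Y_i$ for $i\ne3$. By an independent choice, let $\Theta_3=-\sigma^2$ with probability $p$ (the first case) and $\Theta_3=Y_3$ otherwise (the second case). Let $Z=\Theta+\sigma\xi$ with $\xi\sim N(0,I)$, and let $\sigma\to\infty$.

Given $Y$, the law of $Z$ is within $o(1)$ in total variation of the law of $\sigma\xi-\sigma^2e_3$ in the first case, and of $\sigma\xi$ in the second. Here $e_3$ is the third unit vector.

Let $S$ be monotone and put $\alpha=P\{2\in S(\sigma\xi)\}$. Then

$$P\{2\in S(\sigma\xi-\sigma^2e_3)\}\ge\alpha,\qquad \sum_{i\ne2}P\{i\in S(\sigma\xi)\}\ge1-\alpha.$$

In (2.1), keep only the $\ell^+$ term of population 2 in the first case, and only the $\ell^+$ terms of the other populations in the second. These terms are bounded uniformly in $\sigma$. Therefore, uniformly in $S$,

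$$r(S)\ge p\alpha a+(1-p)(1-\alpha)b-o(1)=\frac{ab}{a+b}-o(1).$$

Now consider the rule selecting $\{1\}$ if $Z_3<-\sigma^2/2$ and $\{2\}$ otherwise. Its loss is uniformly bounded, and it identifies the case with probability tending to one. Since $\ell^-\le\gamma$,

$$r^*\le p\big(Q_1^+(A)+k\gamma\big)+(1-p)\big(Q_2^+(K)+k\gamma\big)+o(1).$$

Division gives (3.2). ∎

**Theorem 2.** *Let $k\ge3$.*

(i) *Both prices are finite if $D<\infty$, and both are infinite if $D=\infty$.*

(ii) *If $\ell(0)=0$, then*

$$\tfrac12(\sqrt D-1)\le\pi_k(\ell)\le\Pi_k(\ell)\le6D^2.$$

**Proof:** *Lower bounds.* Suppose $\ell(u)>0$ and $0<\delta<1$. Let $Y_1$ and $Y_3$ each equal $-u$ with probability $\delta$ and $u$ otherwise. Put $Y_2=0$ and $Y_j=-2u$ for $j\ge4$. In Lemma 2 we have

$$a=(1-\delta)\ell(u),\quad Q_1^+(A)=\delta\ell(u),\quad b\ge\delta(1-\delta)\ell(2u),\quad Q_2^+(K)\le\ell(u).$$

Consequently

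$$\frac{1-\delta}{\pi_k}\le\delta+\frac{k\gamma}{\ell(u)}+\frac{\ell(u)+k\gamma}{\delta\,\ell(2u)}. \tag{3.3}$$

Suppose first that $\gamma=0$ and $\ell>0$ on $(0,\infty)$. If $d=\ell(2u)/\ell(u)>1$, the choice $\delta=d^{-1/2}$ gives $\pi_k\ge(\sqrt d-1)/2$. Take the supremum over $u$.

Suppose next that $\gamma>0$ and $D=\infty$. Choose $u_n>0$ with $\psi(2u_n)/\psi(u_n)\to\infty$. Since $\psi(u_n)\ge\gamma$, the function $\ell$ is unbounded and $u_n\to\infty$. Hence $\ell(u_n)\to\infty$ and $\ell(2u_n)/\ell(u_n)\to\infty$. Letting $n\to\infty$ and then $\delta\to0$ in (3.3) gives $\pi_k=\infty$.

It remains to treat the case where $\gamma=0$ and $\ell$ vanishes at a positive point. Then $\ell(u)=0<\ell(2u)$ for some $u>0$. Let $Y_1=0$, and let $Y_2$ equal $-2u$ with probability $\delta$ and $u$ otherwise. Let $Y_3$ be uniform on $\{-2u,2u\}$, and put $Y_j=-2u$ for $j\ge4$. Now

$$a=\delta\ell(2u),\quad Q_1^+(A)=0,\quad b\ge\ell(2u)/2,\quad Q_2^+(K)\le\delta\ell(4u).$$

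Letting $\delta\to0$ in (3.2) again gives $\pi_k=\infty$.

*Upper bounds.* Let $D<\infty$ and put $C=6D^2$. The Appendix defines an index $I$ of distributions which respects stochastic order. Let $J(z)$ be the first population whose posterior has the largest index. The rule $\{J\}$ is monotone.

Fix $z$, and take all expectations under the posterior. For $i\ne J$, apply Lemma 5 with $X=\Theta_J$ and $Y=\Theta_i$. The choices $W=\max_{j\ne i}\Theta_j$ and $W=\Theta_J$ give, respectively,

$$E\psi(\Theta_{[k]}-\Theta_J)\le C\,E\psi(\Theta_{[k]}-\Theta_i), \tag{3.4}$$

$$E\psi(\Theta_i-\Theta_J)\le C\,E\psi(\Theta_J-\Theta_i). \tag{3.5}$$

If $\gamma=0$, then $\rho^*=\min_iR_i$, and (3.4) completes the proof of (ii).

If $\gamma>0$, rescale the loss so that $\gamma=1$, and use the monotone rule $S=\tilde S\cup\{J\}$. Put

$$a_i=E\ell^+(\Theta_{[k]}-\Theta_i),\qquad b_i=E\ell^-(\Theta_{[k]}-\Theta_i)\ge P\{\Theta_i=\Theta_{[k]}\}.$$

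Then $\rho^*\ge\sum_i\min(a_i,b_i)$ and $\rho^*\ge\min_ia_i$. If $a_J\le b_J$, the set $S(z)=\tilde S(z)$ is optimal. Otherwise (3.4) gives

$$\rho(S(z)\mid z)\le\rho^*+a_J\le\rho^*+C(1+\rho^*).$$

It therefore suffices to bound $\rho^*$ from below, when $a_J>b_J$, by a positive constant depending only on $k$ and $D$.

For $i\ne J$ put $x_i=P\{\Theta_J\ge\Theta_i\}$. By (3.5), $1-x_i\le C(x_i+a_i)$. Thus $x_i\ge\eta$ or $a_i\ge\eta$, where $\eta=1/(2C+1)$. Let $H=\{i\ne J:a_i\ge\eta\}$. Conditioning on $\Theta_J$ and using Chebyshev's inequality for non-decreasing functions, we get

$$P\{\Theta_J\ge\Theta_i\text{ for all }i\notin H\}\ge\prod_{i\notin H\cup\{J\}}x_i\ge\eta^{k-1}.$$

On this event the maximum is attained in $H\cup\{J\}$. Hence some $i\in H\cup\{J\}$ has $b_i\ge\eta^{k-1}/k$. For this $i$, either $a_i\ge\eta$ or $a_i>b_i$. It follows that $\rho^*\ge\eta^{k-1}/k$. ∎

**Example 2.** For $\ell(u)=u^p$, $p>0$, both prices are finite. They equal $1$ only at $p=1$ and grow exponentially in $p$. They are also finite for every bounded loss with $\ell(0)<0$. They are infinite, already for $k=3$, for $\ell(u)=e^{u-\varepsilon}-1$ with $\varepsilon\ge0$, and for the indifference-zone loss $\ell(u)=1\{u>\varepsilon\}$ with $\varepsilon>0$.

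To show that the order $D^2$ cannot be reduced, we use cycles.

**Lemma 3.** *Let $\ell(0)=0$ and $\ell>0$ on $(0,\infty)$. Let $Y_1,\dots,Y_m$, $m\le k$, be independent and finitely valued, and let $C>0$. Suppose that for each $i\le m$ there are a set $A\subseteq\{1,\dots,m\}$ containing $i$ and a rival $j\in A$ with $Q_i(A)>0$ and $Q_i(A)\ge CQ_j(A)$. Then $\Pi_k\ge C$.*

**Proof:** Add $k-m$ constant variables below all the others. Each satisfies the hypothesis with $A=\{1,i\}$ and $j=1$.

Fix $0<C'<C$. Lemma 1 gives a model in which $R_i(z^A)>C'R_j(z^A)$ for all the chosen triples $(i,A,j)$. Let $S$ be monotone and take $i\in S(0)$. Then $i$ is selected throughout the orthant $\{z:z_i\ge0,\ z_l\le0\text{ for }l\ne i\}$, which contains $z^A$. By continuity,

$$\rho(S(z)\mid z)\ge R_i(z)>C'R_j(z)\ge C'\rho^*(z)$$

on a set of positive measure. ∎

**Theorem 3.** *For every $D\ge2$ there is a bounded loss with $\ell(0)=0$ and doubling constant $D$ such that*

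$$\Pi_k(\ell)\ge\tfrac18D^{2-1/n}\qquad\text{for all integers }n\ge1,\ k\ge2n+5.$$

*In particular, $D^2/16\le\Pi_k(\ell)\le6D^2$ for $k\ge2\lceil\log_2D\rceil+5$.*

**Proof:** For $u>0$ let $\ell(u)=D^{\min(\lceil\log_2u\rceil,\,2)}$. Thus $\ell(2^m)=D^m$ for integers $m\le2$, $\ell=D$ on $(1,2]$, and $\ell=D^2$ on $(2,\infty)$.

Put $\delta=4^{-n-1}$. Let $h_j=2^{-1-2j}$ for $0\le j<n$, and let $h_n=2^{-2n}$. Define

$$c_j=-\delta+h_0+\dots+h_j,\qquad u_j=D^{-1-2j+j/n}\qquad(0\le j\le n),$$

$$t_j=(2+4^{-j})/3,\qquad d_j=D^{-2j}\qquad(0\le j\le n+1).$$

All $c_j$ and $t_j$ lie in $(0,1]$, and

$$\ell(h_j)\le u_j,\qquad \ell(t_{j-1}-t_j)=\ell(4^{-j})=d_j,\qquad t_0=1,\qquad c_n=t_{n+1}.$$

Take the following $2n+5$ independent variables:

- $U_j$ equals $10$ with probability $u_j/D^2$ and $c_j$ otherwise, for $0\le j\le n$.
- $T_j$ equals $-10$ with probability $d_j/D^2$ and $t_j$ otherwise, for $0\le j\le n+1$.
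- $X$ is uniform on $\{-\delta,2\}$, and $W$ is uniform on $\{-10,2\}$.

The exceptional values of $U_j$ and $T_j$ have probability at most $1/4$. In each row of the table, $A$ consists of the variables named in the first two columns.

| Variable | Rival | $Q$ of the variable is at least | $Q$ of the rival is at most |
|---|---|---|---|
| $U_0$ | $X$ | $\frac14\ell(\frac32+\delta)=D/4$ | $\ell(\frac12)+u_0=2/D$ |
| $U_j$, $1\le j\le n$ | $U_{j-1}$ | $u_{j-1}/2$ | $\ell(h_j)+u_j\le2u_j$ |
| $T_{n+1}$ | $U_n$ | $d_{n+1}$ | $0$ |
| $T_{j-1}$, $1\le j\le n+1$ | $T_j$ | $d_{j-1}/2$ | $\ell(4^{-j})+d_j=2d_j$ |
| each of $X$, $W$ | $T_0$ | $D^2/4$ | $\ell(1)+d_0=2$ |

The lower bounds in the first four rows come from the events

$$\{U_0=c_0,\ X=2\},\quad\{U_j=c_j,\ U_{j-1}=10\},\quad\{T_{n+1}=-10\},\quad\{T_{j-1}=-10,\ T_j=t_j\}.$$

In the last row use $\{X=-\delta,\ W=2\}$ for $X$ and $\{W=-10\}$ for $W$. The upper bound in the third row holds because $U_n\ge T_{n+1}$ always. The other upper bounds charge the maximal loss $D^2$ on the exceptional event of $U_0$, $U_j$, $T_j$ and $T_0$, respectively, and use the largest possible gap off that event.

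Every variable appears in the first column. Since $u_{j-1}/u_j=D^{2-1/n}$ and $d_{j-1}/d_j=D^2$, Lemma 3 applies with $C=D^{2-1/n}/8$. For the last assertion take $n=\lceil\log_2D\rceil$. ∎

For the 0–1 loss the best constant valid for all $k$ can be found exactly.

**Theorem 4.** *If $\ell(u)=1\{u>0\}$, then $4(1-1/k)^2-1\le\Pi_k(\ell)\le3$.*

**Proof:** The upper bound follows by applying Lemma 6 to the rule $\{J\}$ from the proof of Theorem 2.

For the lower bound we use a cycle of the Usiskin–Trybuła type. Put $n=k-1$. For $i=0,\dots,n$, let $Y_i$ equal $i$ with probability $i/n$ and $k+i$ otherwise. There are no ties, $Y_n<Y_0$ surely, and

$$P\{Y_{i+1}<Y_i\}=\frac{(i+1)(n-i)}{n^2}\le\frac{k^2}{4n^2}\qquad(0\le i<n).$$

Apply Lemma 3, pairing each variable with its cyclic successor. ∎

**Remark 2.** The lower bounds of Theorems 3 and 4 concern the posterior price. For the overall price with $\ell(0)=0$, Theorem 2 shows that the growth in $D$ is polynomial, but we have not determined its exact order.

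## 4. The Normal Model.

The lower bounds of Section 3 use finitely supported priors. An exponential gap in overall risk also occurs with normal priors. In the following model population 2 is a well-known standard, and the other two are new.

**Theorem 5.** *Let $k=3$ and $Z_i\mid\theta\sim N(\theta_i,9)$. Let $\Theta_1,\Theta_3\sim N(0,2)$ and $\Theta_2\sim N(0,v)$ be independent, and let $\ell(u)=1\{u>\varepsilon\}$. There are $v_0,c>0$ such that, for each fixed $v\in[0,v_0]$ and all sufficiently large $\varepsilon$, every monotone rule satisfies*

$$r(S)\ge e^{c\varepsilon^2}r^*.$$

**Proof:** For $i=1,3$ we have $Z_i\sim N(0,11)$ and $\Theta_i\mid z_i\sim N(2z_i/11,\,18/11)$. Let $f$ be the marginal density of $Z$.

Take $z\in[\varepsilon,\varepsilon+1]\times[0,1]\times[\varepsilon,\varepsilon+1]$ and put $z'=z-\varepsilon e_3$. A monotone rule either selects one of $1,3$ at $z$, or selects $2$ at $z'$. The normal tails of $\pm(\Theta_1-\Theta_3)$ give, uniformly in $z$,

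$$f(z)\min\{R_1(z),R_3(z)\}\ge\exp\Big\{-\Big(\frac1{11}+\frac{11}{72}\Big)\varepsilon^2-O(\varepsilon)\Big\}.$$

The event $\{\Theta_1>\varepsilon+1,\ \Theta_2\le1\}$ gives

$$f(z')R_2(z')\ge\exp\Big\{-\Big(\frac1{22}+\frac9{44}\Big)\varepsilon^2-O(\varepsilon)\Big\}.$$

The two coefficients are $193/792<1/4$ and $1/4$. Integrating over the cube, we obtain for every monotone rule

$$r(S)\ge\exp\{-\varepsilon^2/4-O(\varepsilon)\}. \tag{4.1}$$

To bound $r^*$, first let $v=0$. Let $N_1$ and $N_3$ be the closed squares of a small half-width $\eta$ centered at $(1,0)$ and $(0,1)$. For $i=1,3$ select $\{i\}$ if $(Z_1,Z_3)/\varepsilon\in N_i$, and otherwise select $\{2\}$. Up to the symmetry between 1 and 3, a loss can occur in two ways.

First, population 2 may be selected although $\Theta_1>\varepsilon$. Then either $\Theta_1>(1+\eta/2)\varepsilon$, or $\Theta_1>\varepsilon$ occurs together with one of the events $|Z_1-\Theta_1|>\eta\varepsilon/2$ and $|Z_3|>\eta\varepsilon$. These two events are independent of $\Theta_1$. The probability is therefore $O(e^{-\beta_1\varepsilon^2})$ for some $\beta_1>1/4$.

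Second, population 1 may be selected although $\Theta_3-\Theta_1$ or $-\Theta_1$ exceeds $\varepsilon$. The selection has probability at most $e^{-(1-\eta)^2\varepsilon^2/22}$. When it occurs, each of these two variables has posterior mean at most $-(2-4\eta)\varepsilon/11$ and posterior variance at most $36/11$. The probability is therefore at most $2e^{-\beta_2\varepsilon^2}$, where

$$\beta_2=\frac{(1-\eta)^2}{22}+\frac{(13-4\eta)^2}{792}\longrightarrow\frac{205}{792}>\frac14\qquad(\eta\to0).$$

For a suitable fixed $\eta$, the rule thus has risk $O(e^{-\beta\varepsilon^2})$ with $\beta>1/4$.

For $v>0$, choose $\tau\in(0,1)$ with $\beta(1-\tau)^2>1/4$, and use this rule with $(1-\tau)\varepsilon$ in place of $\varepsilon$. The rule ignores $Z_2$, and $\theta_{[3]}-\theta_i$ is 1-Lipschitz in $\theta_2$. Hence

$$r^*\le O\big(e^{-\beta(1-\tau)^2\varepsilon^2}\big)+P\{|\Theta_2|>\tau\varepsilon\}.$$

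For $v\le v_0=\tau^2$, the last term is at most $2e^{-\varepsilon^2/2}$. Comparison with (4.1) completes the proof. ∎

## Appendix: An Index for Independent Random Variables.

Let $\psi$ be given by (3.1), with $D<\infty$. Then $\psi>0$ on $(0,\infty)$, and

$$\psi(a+b)\le\psi(2\max(a,b))\le D\big(\psi(a)+\psi(b)\big),\qquad a,b\in\mathbb R. \tag{A.1}$$

We consider random variables $X$ for which

$$A_X(t)=E\psi(X-t),\qquad B_X(t)=E\psi(t-X)$$

are finite for all $t$. This includes the posteriors of every model. Indeed, $E\psi(\Theta_i-\Theta_j)<\infty$ for all $i\ne j$, so by Fubini's theorem each of the two functions is finite somewhere, and (A.1) makes it finite everywhere.

The function $g_X=A_X-B_X$ is non-increasing. It is positive far to the left and negative far to the right. Define

$$m(X)=\sup\{t:g_X(t)>0\},\qquad I(X)=\big(m(X),\,g_X(m(X))\big),$$

and order the pairs $I(X)$ lexicographically. The first coordinate is a location M-functional in the sense of Huber (1964). The second resolves ties caused by atoms.

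Increasing $X$ stochastically cannot decrease $g_X$ at any point, so it cannot decrease $I(X)$. For a posterior distribution, $m$ is monotone in the observation and $g$ is jointly measurable in $t$ and the observation. Thus the index is measurable.

If $I(X)\ge I(Y)$, there is a number $t$ with

$$m(Y)\le t\le m(X),\qquad g_X(t)\ge g_Y(t). \tag{A.2}$$

Take the midpoint when $m(Y)<m(X)$, and the common value otherwise.

**Lemma 4.** *Let $W$ and $Y$ be independent. Then*

$$E\psi(W-t)\le2D\,E\psi(W-Y)\qquad\text{if }t\ge m(Y),$$

$$E\psi(t-W)\le2D\,E\psi(Y-W)\qquad\text{if }t\le m(Y).$$

**Proof:** By translation assume $t=0$. In the first case $A_Y(s)\le B_Y(s)$ for all $s>0$. Independence gives

$$E\big[\psi(Y-s)1\{W>s\}\big]\le E\big[\psi(s-Y)1\{W>s\}\big]\le E\psi(W-Y). \tag{A.3}$$

Moreover, pointwise,

$$\psi(W)\le D\psi(W-Y)+D\lim_{s\downarrow0}\psi(Y-s)1\{W>s\}.$$

This is trivial if $W\le0$. If $W>0$, use $\psi(W)\le D\psi(W/2)$ and note that either $W-Y\ge W/2$, or $Y-s\ge W/2$ for all small $s$. Monotone convergence and (A.3) prove the first assertion.

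In the second case $B_Y(s)\le A_Y(s)$ for all $s<0$, so the same argument applies to $-W$ and $-Y$. ∎

**Lemma 5.** *Let $Y$ be independent of $(X,W)$, where $W\ge X$, and put $M=\max(W,Y)$. If $I(X)\ge I(Y)$, then*

$$E\psi(M-X)\le6D^2\,E\psi(M-Y).$$

**Proof:** Put $R=E\psi(M-Y)=E\psi(W-Y)$ and take $t$ from (A.2). The two parts of Lemma 4 give

$$A_X(t)\le E\psi(W-t)\le2DR,\qquad B_Y(t)\le2D\,E\psi(X-Y)\le2DR.$$

By (A.2),

$$A_Y(t)+B_X(t)\le A_X(t)+B_Y(t)\le4DR.$$

Finally, (A.1) implies

$$\psi(M-X)\le D\big[\psi(W-t)+\psi(Y-t)+\psi(t-X)\big].$$

Taking expectations proves the lemma. ∎

**Lemma 6.** *Let $\psi(u)=1\{u>0\}$, let $X,Y,V$ be independent, and put $M=\max(X,Y,V)$. If $I(X)\ge I(Y)$, then $P\{X<M\}\le3P\{Y<M\}$.*

**Proof:** Translate so that (A.2) holds with $t=0$. Since $g_X>0$ on $(-\infty,0)$ and $g_Y\le0$ on $(0,\infty)$, we can write

$$P\{X\ge0\}=\tfrac12+\alpha,\qquad P\{Y\le0\}=\tfrac12+\beta,\qquad \alpha,\beta\in[0,\tfrac12].$$

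Let $x=P\{X=0\}$ and $y=P\{Y=0\}$. The inequality $g_X(0)\ge g_Y(0)$ reads $2\alpha-x\ge y-2\beta$. Hence $xy\le(\alpha+\beta)^2$.

Put $p=(\frac12+\alpha)(\frac12+\beta)$ and $w=P\{V\le0\}$. Then

$$P\{X<M\}\le1-wp,\qquad P\{Y<M\}\ge\tfrac12(1-w)+w(p-xy).$$

It follows that

$$3P\{Y<M\}-P\{X<M\}\ge\tfrac12(1-w)+w\big[4p-1-3(\alpha+\beta)^2\big].$$

The bracket equals $2\alpha(1-2\alpha)+2\beta(1-2\beta)+(\alpha-\beta)^2$, which is non-negative. ∎

## REFERENCES

[1] Berger, R. L. and Proschan, F. (1984). Monotonicity in selection problems: a unified approach. *Ann. Statist.* 12, 387–391.

[2] Bikhchandani, S. and Segal, U. (2014). Transitive regret over statistically independent lotteries. *J. Econom. Theory* 152, 237–248.

[3] Blyth, C. R. (1972). Some probability paradoxes in choice from among random alternatives. *J. Amer. Statist. Assoc.* 67, 366–373.

[4] Bratcher, T. L. and Bhalla, P. (1974). On the properties of an optimal selection procedure. *Comm. Statist.* 3, 191–196.

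[5] Deely, J. J. and Gupta, S. S. (1968). On the properties of subset selection procedures. *Sankhyā Ser. A* 30, 37–50.

[6] Gupta, S. S. and Hsu, J. C. (1977). On the monotonicity of Bayes subset selection procedures. *Proceedings of the 41st Session of the International Statistical Institute*, Book 4, 208–211.

[7] Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

[8] Loomes, G. and Sugden, R. (1982). Regret theory: an alternative theory of rational choice under uncertainty. *Economic Journal* 92, 805–824.

[9] Miescke, K.-J. (1978). Bayesian subset selection for additive and linear loss functions. Mimeograph Series No. 78-23, Dept. of Statistics, Purdue University.

[10] Trybuła, S. (1965). On the paradox of $n$ random variables. *Zastos. Mat.* 8, 143–156.

[11] Usiskin, Z. (1964). Max-min probabilities in the voting paradox. *Ann. Math. Statist.* 35, 857–862.

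**Key words:** Subset selection, Bayes rules, monotone rules, linear loss, doubling condition.

**Abstract.** We study subset selection from $k\ge3$ populations with monotone likelihood ratios, independent priors and loss $\sum_{i\in s}\ell(\theta_{[k]}-\theta_i)$, where $\ell$ is non-decreasing and non-constant and $\ell(0)\le0$. A monotone Bayes rule exists in every such model if and only if $\ell$ is linear or $\ell(0)+(k-1)\ell(\infty)\le0$. This corrects a statement of Miescke (1978). Monotone rules always attain the Bayes opportunity loss up to a constant factor exactly when the loss satisfies a doubling condition. For $\ell(0)=0$ and doubling constant $D$, the best factor lies between $(\sqrt D-1)/2$ and $6D^2$. For posterior risks, its worst case over losses and $k$ has order $D^2$, and for the 0–1 loss it tends to $3$ as $k\to\infty$. An example with normal priors shows an exponential gap in overall risk as an indifference zone widens.
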